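# Short Proofs of Surrounding Control for Multiple Unmanned Surface Vessels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given for the main theorem of Liu et al. on surrounding control of multiple unmanned surface vessels (USVs). Under their attraction–repulsion protocol and a vanishing velocity error, the vessel positions remain bounded and the distance from a fixed target to their convex hull tends to zero. Both conclusions are read from one variation-of-constants formula, without a Lyapunov function. Their equally surrounding theorem for $N\ge3$ vessels is reduced to the same linear estimate by a weighted-sum identity, without Barbalat's lemma. The angular protocol is undefined at coincident phases, so its solutions are understood to have distinct phases at almost all times. In both theorems the errors need only be bounded and tend to zero, at any rate.

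**Index Terms.** Multi-agent systems, unmanned surface vessels, surrounding control, variation of constants.

## I. Introduction

Surrounding a target is a basic task for a team of USVs in escort, patrol and interception. A vessel follows a commanded velocity only approximately, so a collective protocol must be analyzed together with the error left by the onboard controller.

Several protocols are available for this task. A decentralized estimation-and-control scheme for surrounding a group of leaders was developed in [2]. A two-level design was proposed by Liu et al. in [1], with a Cartesian protocol for surrounding, a polar protocol for equal surrounding, and a regulator for the vessel dynamics. A fencing protocol with attractive, repulsive and rotational components was given in [3], and second-order agents with a moving target were treated in [4].

The result designated in [1] as the main technical one is its Theorem 1, on boundedness and surrounding. Its proof has two parts. A piecewise quartic potential is differentiated, and the resulting dissipation inequality is integrated, to bound the states. A separate equation is then derived for the centroid. A similar division appears in [4]. The closest earlier analysis to ours is that of Gazi and Passino [5], [6] for related swarm models. They use reciprocity of the interactions to find the motion of the centroid, and boundedness of the repulsion in a quadratic Lyapunov estimate for each agent.

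Repelling agents on a circle or closed curve have also been studied. Phase locking under barrier couplings was obtained by monotone system methods in [7]. Hypersingular repulsion was analyzed in [8], and exponential convergence to equal spacing was derived from convexity for screened particles in [9]. These interactions differ from the bounded, finite-range one in [1].

This paper proves Theorem 1 of [1] by writing each position as the target, plus a bounded offset, plus a vanishing term. The offsets sum to zero, so both conclusions follow at once. We also prove the estimator and equally surrounding theorems of [1], in each case without requiring exponential decay of the errors. The regulation theorem is included for completeness. Theorems 1–4 below correspond to Theorems 1–4 of the arXiv version of [1]. All models and controllers come from that paper, and none of its results is assumed.

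## II. Modeling

Let $N\ge3$ and $\mathbb N=\{1,\dots,N\}$. Vessel $i$ has position $x_i\in\mathbb R^2$, and the target is a fixed point $x_o\in\mathbb R^2$. Write $x_{ij}=x_i-x_j$ and $s_+=\max\{s,0\}$. The convex hull of $x_1,\dots,x_N$ is ${\rm co}(x)$, and its distance from the target is
$$
P_{x_o}(x)=\min_{s\in{\rm co}(x)}\|x_o-s\|.
$$

Let $S(a)$ be the planar rotation through the angle $a$. With surge velocity $w_i$, sway velocity $v_i$, heading $\psi_i$ and yaw rate $r_i$, the vessel model is
$$
\begin{aligned}
\dot x_i&=S(\psi_i)[w_i,v_i]^{\sf T},\qquad \dot\psi_i=r_i,\\
\dot w_i&=k_1w_i+k_2v_ir_i+k_3\tau_{i,1},\\
\dot r_i&=k_4r_i+k_5\tau_{i,2},\\
\dot v_i&=k_6v_i+k_7w_ir_i,
\end{aligned}\tag{1}
$$
where $\tau_{i,1},\tau_{i,2}$ are the inputs and $k_3,k_5\neq0$.

## III. Problem Formulation and Controller Framework

The upper level supplies references $w_i^r,v_i^r,\psi_i^r$, and the lower level tracks them. The commanded velocity and its error are
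$$
u_i^r=S(\psi_i^r)[w_i^r,v_i^r]^{\sf T},\qquad
e_i=S(\psi_i)[w_i,v_i]^{\sf T}-u_i^r. \tag{2}
$$
Two collective objectives are considered.

**Definition 1.** The target is *asymptotically surrounded* if $P_{x_o}(x(t))\to0$ as $t\to\infty$.

**Definition 2.** The target is *asymptotically equally surrounded*, with radius $\rho_o>0$, if it is asymptotically surrounded and, for all $i\ne j$,
$$
\lim_{t\to\infty}\|x_i-x_o\|=\rho_o,\qquad
\lim_{t\to\infty}\|x_{ij}\|\ge2\rho_o\sin(\pi/N).
$$

**Approach 1.** The first objective is studied in Cartesian coordinates, where
$$
\dot x_i=u_i^r+e_i. \tag{3}
$$

**Approach 2.** The second is studied in polar coordinates, $x_i=x_o+\rho_i[\cos\theta_i,\sin\theta_i]^{\sf T}$. With commands $\eta_i^r,\omega_i^r$ and errors $\tilde\eta_i,\tilde\omega_i$, the system is
$$
\dot\rho_i=\eta_i^r+\tilde\eta_i,\qquad
\dot\theta_i=\omega_i^r+\tilde\omega_i. \tag{4}
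$$

The errors in (3) and (4) are taken to be bounded measurable signals on $[0,\infty)$. A solution is a locally absolutely continuous function that satisfies its equation at almost every time.

We record the standard estimate for a stable first-order filter. For $\gamma>0$ and a bounded measurable signal $b$, put
$$
(K_\gamma b)(t)=\int_0^t\exp(-\gamma(t-s))\,b(s)\,ds.
$$

**Lemma 1.** *If $\dot z=-\gamma z+b$, then $z=\exp(-\gamma t)z(0)+K_\gamma b$. For scalar $z$, the same holds with both equalities replaced by $\le$. The signal $K_\gamma b$ is bounded, and it tends to zero (exponentially) if $b$ tends to zero (exponentially).*

*Proof.* For the first two claims, multiply by $\exp(\gamma t)$ and integrate. For the last, split the integral at $t/2$ to get
$$
\gamma\|(K_\gamma b)(t)\|\le\exp(-\gamma t/2)\sup_{s\ge0}\|b(s)\|+\sup_{s\ge t/2}\|b(s)\|.\qquad\blacksquare
$$

## IV. Collective Control Analysis

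### A. Asymptotically Surrounding Control

Suppose first that every vessel knows $x_o$. For a sensing range $\mu>0$, the protocol is
$$
u_i^r=f_i+\gamma_2(x_o-x_i),\qquad
f_i=\gamma_1\sum_{j\ne i}(\mu^2-\|x_{ij}\|^2)_+\,x_{ij}. \tag{5}
$$
The positive part restricts the sum to the neighbors within distance $\mu$. The field (5) is globally Lipschitz in $x$, so every initial state gives a unique solution on $[0,\infty)$. The main theorem follows.

**Theorem 1.** *Let (3) be controlled by (5) with $\gamma_1,\gamma_2>0$, and suppose $e_i(t)\to0$ for all $i$. Then every solution is bounded and the target is asymptotically surrounded. If the errors decay exponentially, so does $P_{x_o}(x(t))$.*

*Proof.* Each summand in (5) has norm at most $\mu^3$ and changes sign when $i$ and $j$ are exchanged. Hence the $f_i$ are bounded and $\sum_if_i=0$. By Lemma 1,
$$
x_i-x_o=\underbrace{K_{\gamma_2}f_i}_{q_i}
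+\underbrace{\exp(-\gamma_2t)(x_i(0)-x_o)+K_{\gamma_2}e_i}_{\delta_i}, \tag{6}
$$
where $q_i$ and $\delta_i$ are bounded, $\sum_iq_i=0$, and $\delta_i\to0$. Thus $x$ is bounded, and the point $\frac1N\sum_ix_i=x_o+\frac1N\sum_i\delta_i$ of ${\rm co}(x)$ tends to $x_o$. If the $e_i$ decay exponentially, so do the $\delta_i$. ∎

**Remark 1.** Both properties of $f_i$ used here are familiar. The cancellation is used in [1], and both the cancellation and the bound are used in [5], [6]. The simplification is that the filter $K_{\gamma_2}$ preserves both, so (6) replaces the Lyapunov estimate and the separate centroid equation. No auxiliary function is differentiated. The square integrability of $e_i$, on which the energy estimate in [1] relies, is not needed.

Now suppose that only the vessels in $\mathbb N_1\subseteq\mathbb N$ detect the target. Set $\sigma_i=1$ for $i\in\mathbb N_1$ and $\sigma_i=0$ otherwise. With fixed sets $\mathcal M_i$ of communication neighbors, the estimator and protocol are
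$$
\begin{aligned}
\dot y_i&=\gamma_3\Big[\sum_{j\in\mathcal M_i}(y_j-y_i)+\sigma_i(x_o-y_i)\Big],\\
u_i^r&=f_i+\gamma_2(y_i-x_i).
\end{aligned}\tag{7}
$$

**Theorem 2.** *Let (3) be controlled by (7) with $\gamma_1,\gamma_2,\gamma_3>0$, and suppose $e_i(t)\to0$ for all $i$. Assume that $\mathbb N_1$ can be reached from every vessel by steps $i\to j\in\mathcal M_i$, as holds when the network is connected and $\mathbb N_1\ne\emptyset$. Then all states are bounded and the target is asymptotically surrounded.*

*Proof.* Each Cartesian component of $(y_i-x_o)_{i\in\mathbb N}$ solves $\dot\xi=-\gamma_3H\xi$, where
$$
(H\xi)_i=\sigma_i\xi_i+\sum_{j\in\mathcal M_i}(\xi_i-\xi_j).
$$
We use the classical largest-entry argument [11]. Suppose $H\xi=\lambda\xi$ with $\xi\neq0$ and ${\rm Re}\,\lambda\le0$. Scale $\xi$ so that an entry of largest modulus equals $1$. Whenever $\xi_i=1$,
$$
0\ge{\rm Re}\,\lambda=\sigma_i+\sum_{j\in\mathcal M_i}(1-{\rm Re}\,\xi_j).
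$$
This forces $\sigma_i=0$ and $\xi_j=1$ for all $j\in\mathcal M_i$. Following a path to $\mathbb N_1$ gives a contradiction.

Hence $-H$ is Hurwitz and $y_i\to x_o$ exponentially. Now apply Theorem 1 with the error $e_i+\gamma_2(y_i-x_o)$. ∎

### B. Asymptotically Equally Surrounding Control

Let $\theta_{ij}\in[-\pi,\pi)$ represent $\theta_i-\theta_j$ modulo $2\pi$. Define
$$
\alpha=\frac{2\pi}{N}<\pi,\qquad c_{ij}=(\alpha-|\theta_{ij}|)_+,\qquad E=\sum_{i<j}c_{ij}^2.
$$
For a desired radius $\rho_o>0$ and gains $\beta_1,\beta_2>0$, the protocol is
$$
\eta_i^r=\beta_1(\rho_o-\rho_i),\qquad
\omega_i^r=\beta_2\sum_{j\ne i}c_{ij}\frac{\theta_{ij}}{|\theta_{ij}|}. \tag{8}
$$
It is undefined when two phases coincide modulo $2\pi$. A solution therefore has distinct phases at almost every time. Coincidences and crossings on a null set of times are allowed.

Write $\omega^r$ and $\tilde\omega$ for the vectors with entries $\omega_i^r$ and $\tilde\omega_i$. A *gap* is the arc, or the arc length, between two cyclically consecutive phases. The next lemma shows that the repulsive terms in (8) cannot cancel at all vessels at once.

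**Lemma 2.** *If the phases are distinct, then $\|\omega^r\|^2\ge\beta_2^2E/N^3$.*

*Proof.* The $N$ gaps sum to $N\alpha$, so one of them is at least $\alpha$. Both sides of the claim are invariant under relabeling. We may thus number the vessels counterclockwise from the end of that gap and choose representatives with
$$
\theta_1<\dots<\theta_N\le\theta_1+2\pi-\alpha.
$$
No pair interacts across that gap: if $i<j$ and $c_{ij}>0$, then $0<\theta_j-\theta_i<\alpha$. Such a pair contributes $\beta_2c_{ij}$ to $\omega_j^r$ and $-\beta_2c_{ij}$ to $\omega_i^r$. Consequently,
$$
\sum_{i=1}^Ni\,\omega_i^r=\beta_2\sum_{i<j}(j-i)\,c_{ij}\ge\beta_2\sqrt E. \tag{9}
$$
By the Cauchy–Schwarz inequality, the left side is at most $N^{3/2}\|\omega^r\|$. ∎

**Theorem 3.** *The following hold for every solution of (4) and (8) on $[0,\infty)$.*

*(a) If all $\tilde\eta_i\to0$, then $\rho_i\to\rho_o$ for all $i$.*

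*(b) If all $\tilde\omega_i\to0$, then every gap tends to $2\pi/N$, and $\lim_{t\to\infty}|\theta_{ij}|$ exists and is at least $2\pi/N$ for $i\ne j$.*

*(c) If both hypotheses hold, the target is asymptotically equally surrounded, and $x_o\in{\rm co}(x(t))$ for all large $t$.*

*The convergence in (a) and (b) is exponential when the corresponding errors decay exponentially.*

*Proof.* Part (a) is Lemma 1 applied to $\rho_i-\rho_o$.

For (b), note that $c_{ij}^2$ is a Lipschitz function of $\theta_i-\theta_j$, with derivative $-2c_{ij}\theta_{ij}/|\theta_{ij}|$ wherever $\theta_{ij}\ne0$. So $E$ is locally absolutely continuous in time. At almost every time, the chain rule and Lemma 2 give
$$
\dot E=-\frac2{\beta_2}(\omega^r)^{\sf T}(\omega^r+\tilde\omega)
\le\frac{\|\tilde\omega\|^2-\|\omega^r\|^2}{\beta_2}
\le-\frac{\beta_2}{N^3}E+\frac{\|\tilde\omega\|^2}{\beta_2}. \tag{10}
$$
By Lemma 1, $E\to0$, exponentially if $\tilde\omega$ decays exponentially.

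Every gap is at least $\alpha-\sqrt E$, and the gaps sum to $N\alpha$. Each is therefore within $(N-1)\sqrt E$ of $\alpha$. In particular, the phases are eventually distinct, and by continuity their cyclic order is eventually constant. If $j$ lies $m$ places after $i$ in that order, with $1\le m\le N-1$, then $|\theta_{ij}|\to\alpha\min\{m,N-m\}\ge\alpha$.

For (c), parts (a) and (b) give
$$
\|x_{ij}\|\to2\rho_o\sin(m\pi/N)\ge2\rho_o\sin(\pi/N).
$$
For large $t$, all radii are positive and all gaps are less than $\pi$. If $x_o$ were then outside ${\rm co}(x)$, the vessels would lie in an open half-plane bounded by a line through $x_o$, leaving a gap greater than $\pi$. Hence $x_o\in{\rm co}(x)$. ∎

**Remark 2.** Up to a constant factor, $E$ and the first inequality in (10) are those of [1]. That proof goes on to obtain $\omega_i^r\to0$ from Barbalat's lemma, and then infers that each $c_{ij}$ vanishes. Both steps need further justification, since $\omega_i^r$ jumps at a crossing and its summands have both signs. Identity (9) replaces both. Lemma 2 is a gradient-domination inequality, whose use for exponential convergence goes back to Polyak [10]. The weighted sum in (9) adds up the total repulsion across each gap, a quantity also used in [8].

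**Remark 3.** Equal surrounding cannot follow from the radial hypothesis alone, because the constant error $\tilde\omega=-\omega^r(\theta(0))$ freezes any distinct phases. The equal surrounding assertion of [1, Theorem 3] must therefore be read with both hypotheses, as in (c). It also cannot be extended to the convention $0/|0|=0$, under which identical phases form an equilibrium when $\tilde\omega=0$.

**Remark 4.** Solutions as in Theorem 3 exist from every initial state when $\tilde\omega$ is continuous. Order the initial phases as $\theta_1\le\dots\le\theta_N<\theta_1+2\pi$, ranking coincident ones by increasing $\tilde\omega_i$. Let each pair $i<j$ contribute $\beta_2F(\theta_j-\theta_i)$ to $\omega_j^r$ and its negative to $\omega_i^r$, where
$$
F(s)=(\alpha-s)_+-(\alpha+s-2\pi)_+.
$$
This field is Lipschitz and agrees with (8) when the ordering is strict. Along its solution every zero gap opens with initial speed at least $2\beta_2\alpha$, which gives a local solution of (4) and (8). The angular velocities are bounded, so the construction can be restarted at any finite endpoint. A maximal solution is therefore global.

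## V. Trajectory Regulation

This section condenses the lower level calculation of [1] into two scalar equations. The change of variable is theirs. We drop the vessel index and write $\tilde w=w-w^r$ and $\tilde\psi=\psi-\psi^r$.

Let $w^r,\psi^r,\varpi$ be twice continuously differentiable on $[0,\infty)$, with $\varpi\ge\max\{1,|w^r|\}$. Put $\varphi=\varpi\tilde\psi$ and
$$
\tilde r=(r-\dot\psi^r)\varpi+\tilde\psi\dot\varpi+\kappa_3\varphi=\dot\varphi+\kappa_3\varphi.
$$
The regulator, with internal state $\eta$, is
$$
\begin{aligned}
\dot\eta&=-\kappa_1\tilde w+\ddot w^r,\\
k_3\tau_1&=-k_1w-k_2vr+\eta-\kappa_2\tilde w,\\
-k_5\varpi\tau_2&=(k_4r-\ddot\psi^r)\varpi+2(r-\dot\psi^r)\dot\varpi+\tilde\psi\ddot\varpi
-\kappa_3^2\varphi+(\kappa_3+\kappa_4)\tilde r.
\end{aligned}\tag{11}
$$

**Theorem 4.** *For such references and any $\kappa_1,\dots,\kappa_4>0$, the system (1) under (11) has $\tilde w\to0$ and $\tilde\psi\to0$ exponentially. If $v^r=v$ is bounded, the error $e$ in (2) also tends to zero exponentially.*

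*Proof.* Substituting (11) into (1) gives $\dot w=\eta-\kappa_2\tilde w$ and
$$
\ddot\varphi=(k_4r+k_5\tau_2-\ddot\psi^r)\varpi+2(r-\dot\psi^r)\dot\varpi+\tilde\psi\ddot\varpi
=\kappa_3^2\varphi-(\kappa_3+\kappa_4)\tilde r.
$$
Therefore
$$
\ddot{\tilde w}+\kappa_2\dot{\tilde w}+\kappa_1\tilde w=0,\qquad
\ddot\varphi+(\kappa_3+\kappa_4)\dot\varphi+\kappa_3\kappa_4\varphi=0.
$$
These equations determine $w,\eta,\psi,r$ for all $t\ge0$. The equation for $v$ is then linear, so the solution is global.

All coefficients above are positive, so $\tilde w$ and $\varphi$ decay exponentially, as does $|\tilde\psi|\le|\varphi|$. Finally, $\|S(a)-S(b)\|\le|a-b|$ and $v^r=v$ give
$$
\|e\|\le|\tilde w|+|\tilde\psi|(|w^r|+|v|)\le|\tilde w|+(1+|v|)|\varphi|.\qquad\blacksquare
$$

## VI. Conclusions

The main surrounding theorem of [1] follows from the single formula (6), and its equally surrounding theorem follows from (9) and (10). For a fixed target, both hold under bounded errors that vanish at any rate. As in the theorems of [1], the two control levels are treated separately. Theorem 4 assumes smooth references, which the upper level protocols need not produce, and their interconnection without that assumption is not analyzed here.
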